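# Tuning Class-Weighted Nearest Neighbors on the Training Sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a training sample reveals the performance of the class-weighted $k$-nearest neighbor classifiers built from it. With $n$ examples and $C$ classes, we estimate their true positives, simultaneously for every $k$ and every weight vector, with error $C^2/\sqrt n$ up to logarithmic factors. The bound holds for every distribution on every separable metric space. A second estimator recovers the whole confusion matrix for a given $k$. For fixed $C$, its error is $n^{-1/2}$ up to logarithmic factors, uniformly over the weights. Weights can therefore be tuned for metrics such as F1 score at a nearly parametric rate, without a validation set. We also show that every estimator has uniform error of order at least $\sqrt{C/n}$, and that the empirical and leave-one-out confusion matrices can both be wrong by a constant.

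## 1 Introduction

When classes are imbalanced, it is common to multiply the votes of a classifier by class weights and to adjust those weights until a metric such as balanced accuracy or F1 score is as large as possible. This is convenient for $k$-nearest neighbors (kNN), since a change of weights requires no retraining. However, one sample then supplies the votes, evaluates them, and selects among a number of rules that is exponential in the number of classes.

Khim, Xu, and Singh (2020) analyze this practice. Their Theorem 5 bounds, uniformly over a set of weights, the distance between the empirical confusion matrix of kNN and the population confusion matrix of the weighted *Bayes* rule. The bound requires uniform convergence of the regression estimate, inherits its dimension-dependent rate, and involves the unknown mass near the decision boundary. They point out that it cannot be evaluated from data, and their Proposition 2 shows that this dependence on the distribution is unavoidable for their target.

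We take as the target the confusion matrix of the *trained* classifier, since this is the rule that will be deployed. An independent validation sample of size $n$ would estimate it uniformly over the weights at the rate $n^{-1/2}$, up to logarithms and factors depending on $C$. We show that the training sample achieves the same rate in $n$, without assumptions on smoothness, density, margin, or dimension.

Our main result covers true positives and recalls, for all $k$ and all weights at once, with a bound polynomial in $C$. It rests on a moment inequality of arbitrary order for a corrected leave-one-out estimate, in which $k$ does not appear. Our second result covers the off-diagonal entries. It is free of $C$ for a single weight vector, but its uniform version is exponential in $C$.

Section 2 fixes notation, and Section 3 states the results. Section 4 applies them to tuning, Section 5 gives an example on which the usual estimates fail, and Section 6 describes what remains open. The longer proofs are in the appendices.

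### 1.1 Related Work

Distribution-free error estimation for kNN goes back to Rogers and Wagner (1978), who bound the mean squared error of the leave-one-out estimate by $O(k/n)$. Devroye and Wagner (1979) obtain $O(\sqrt k/n)$ for the binary majority vote; see also Devroye et al. (1996, Chapter 24). Celisse and Mary-Huard (2018) prove moment and exponential inequalities for leave-$p$-out estimates in Euclidean space, and Bax et al. (2019) derive exponential bounds from several holdout sets. These results concern one rule at a time and deteriorate polynomially in $k$. Nachum et al. (2025) analyze the limits of cross-validation for the global majority vote. For kNN regression, where the prediction is linear in the labels, Azadkia (2019) justifies choosing $k$ by leave-one-out.

Koyejo et al. (2014), Chzhen (2019), and Narasimhan et al. (2024) study plug-in rules for general metrics. They compare with the Bayes rule, so their guarantees depend on how well the regression function is estimated.

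Correcting a leave-one-out estimate by oscillating terms of nearly zero mean has a precedent in the smoothed Good–Turing estimator of Acharya et al. (2013). There the neighborhoods form a partition, whereas ours overlap arbitrarily. To handle the overlap, we adapt the inequality of Rudin (1960), the decomposition into dissociated sets of Bourgain (1990), and the matroid sampling idea of Karger (1998). Our second theorem uses the low-diameter decomposition of Linial and Saks (1993), the covariance argument of Rogers and Wagner, and the dyadic argument of Rademacher and Menshov.

## 2 Setup

Let $(X_1,Y_1),\dots,(X_n,Y_n)$, $n\ge2$, be independent copies of a pair $(X,Y)$ in $\mathcal X\times[C]$, where $(\mathcal X,\rho)$ is a separable metric space. Let $p_c=\mathbb P(Y=c)$, and let $n_c$ be the number of examples of class $c$. The letter $A$ and the relation $\lesssim$ stand for absolute constants.

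### 2.1 The Class-Weighted Nearest Neighbor Classifier

To break distance ties, each example carries an independent mark $U_i$, uniform on $[0,1]$. A point $x$ orders the space $\mathcal Z=\mathcal X\times[0,1]$ lexicographically by $(\rho(x,x'),u')$. Let $V_c(x)$ be the number of examples of class $c$ among the first $k$ examples in this order. For $q\in(0,\infty)^C$, define
$$f_{k,q}(x)=\operatorname*{argmax}_{c\in[C]}\ q_cV_c(x),$$
with ties going to the smallest label.

### 2.2 Error Measures

For a new pair $(X,Y)$, the confusion matrix of the trained classifier is
$$M_{cb}(k,q)=\mathbb P\big(Y=c,\ f_{k,q}(X)=b\mid\text{sample}\big).$$
We write $\mathrm{TP}_c=M_{cc}$ for the true positives, $\mathrm{rec}_c=\mathrm{TP}_c/p_c$ for the recall, and $r_c=\sum_bM_{bc}$ for the rate at which $c$ is predicted. The macro-averaged F1 score is
$$\mathrm{F1}(k,q)=\frac1C\sum_{c=1}^C\frac{2\,\mathrm{TP}_c(k,q)}{p_c+r_c(k,q)}.$$

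## 3 Main Results

### 3.1 True Positives and Recall

For $\delta\in(0,1)$, let
$$\Lambda=\big(C\log n+\log(1/\delta)\big)^2(\log n)^{7/2}.$$

**Theorem 1.** *There are estimators, depending only on the training sample, the metric, and $\delta$, with the following property. For every distribution, with probability at least $1-\delta$,*
$$\big|\widehat{\mathrm{rec}}_c(k,q)-\mathrm{rec}_c(k,q)\big|\lesssim\frac{\Lambda}{\sqrt{n_c}},\qquad\big|\widehat{\mathrm{TP}}_c(k,q)-\mathrm{TP}_c(k,q)\big|\lesssim\frac{\Lambda}{\sqrt n}$$
*simultaneously for all $1\le k\le n$, all $q\in(0,\infty)^C$, and all classes $c$ (with $n_c\ge1$ in the first bound).*

The right-hand sides involve no unknown quantities. For $C=2$, the true positives and the class probabilities determine the whole confusion matrix.

We briefly describe the idea. Leave-one-out never lets an example vote for itself, and the empirical confusion matrix always does. Either choice can be wrong, because the example should affect its own vote in the way that it affects the votes at similar new points. We expand the decision rule in Fourier modes. For each mode, we try to express the neighborhood of the example as a short signed combination of reference neighborhoods, and we read its self-vote from that combination. If few references suffice, the combination has little freedom to overfit. If many are needed, different neighborhoods behave almost independently and their errors cancel. In the moment bound, these two effects offset each other and the number of references drops out.

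### 3.2 The Full Confusion Matrix

With three or more classes, an additional vote for class $c$ can displace a neighbor and reverse the contest between two other classes. The off-diagonal entries therefore need a separate argument.

**Theorem 2.** *For every $k\le n$ there is an estimator $\widehat M(k,\cdot)$, depending only on the training sample and the metric, such that for every distribution*
$$\sup_q\ \mathbb E\big\|\widehat M(k,q)-M(k,q)\big\|_F^2\lesssim\frac{(\log n)^6}{n}$$
*and*
$$\mathbb E\sup_q\big\|\widehat M(k,q)-M(k,q)\big\|_F^2\lesssim C\big(4\log_2(k+1)\big)^{2C-2}\,\frac{(\log n)^6}{n}.$$

### 3.3 Lower Bounds

The power of $n$ in Theorem 1 is optimal, and a polynomial dependence on $C$ is necessary.

**Proposition 1.** *Let $C\ge2$, $n\ge AC\log n$, $k=\lceil10\log n\rceil$, and $\mathcal X=\mathbb R$. For every estimator there is a distribution such that*
$$\mathbb E\sup_q\big|\widehat{\mathrm{TP}}_1(k,q)-\mathrm{TP}_1(k,q)\big|\gtrsim\sqrt{C/n}.$$

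## 4 Application to General Classification Metrics

We select a rule by maximizing the plug-in estimate of a metric. Its *regret* is the largest true value of the metric among the candidate rules minus its own true value. Let $p_{\min}=\min_cp_c>0$.

**Corollary 1.**

*(a) Let the metric be a function of the recalls that is 1-Lipschitz in the maximum norm, such as balanced accuracy or worst-class recall. With probability at least $1-\delta$, the regret over all $(k,q)$ is at most $A\Lambda/\sqrt{\min_cn_c}$.*

*(b) Suppose that $C=2$, or that $n$ further unlabeled points are available. With probability at least $1-2\delta$, the F1 regret over all $(k,q)$ is at most $A\Lambda/(p_{\min}\sqrt n)$.*

*(c) For any $C$ and any given $k$, without unlabeled points, the expected F1 regret over all $q$ is at most*
$$A\sqrt C\,\big(4\log_2(k+1)\big)^{C-1}\frac{(\log n)^3}{p_{\min}\sqrt n}.$$

*Proof.* Regret is at most twice the uniform estimation error, which gives (a).

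Let $0\le2a\le b$, and let $\hat a,\hat b\ge0$ be estimates. The ratio $2\hat a/\hat b$, clipped to $[0,1]$ and with $0/0=0$, differs from $2a/b$ by at most $(2|\hat a-a|+|\hat b-b|)/b$. For (b), it thus remains to estimate $r_c$. If $C=2$, then $r_1=\mathrm{TP}_1+p_2-\mathrm{TP}_2$. Otherwise, apply Hoeffding's inequality to the unlabeled points, with a union bound over the $n^{AC}$ distinct rules counted in Appendix A.5.

For (c), replace negative entries of $\widehat M$ by zero. The same inequality bounds the error in F1 by $4\|\widehat M-M\|_F/p_{\min}$. ∎

## 5 An Example

Let $k\to\infty$ with $k\le n/4$, and let $e_0,e_1,\dots,e_{n^3}$ be orthonormal vectors. Class 1 has mass $k/(2n)$ at the origin and mass $1/4$ spread evenly over $e_1,\dots,e_{n^3}$. Class 2 has the remaining mass at $e_0/2$.

With probability tending to one, the origin is sampled $N=(1/2+o(1))k$ times, class 2 is sampled more than $k$ times, and no $e_j$ is sampled twice. Then $V_1=N$ at the origin and at each unsampled $e_j$, while $V_1=N+1$ at each sampled $e_j$. The weights $(k-t+\frac12,\ t-\frac12)$ predict class 1 exactly when $V_1\ge t$.

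- For $t=N+1$, we have $\mathrm{TP}_1\to0$, but the empirical true positives tend to $1/4$.
- For $t=N$, all of class 1 is classified correctly, but leave-one-out counts every example at the origin as an error. Its estimate is too small by $k/(2n)+O_P(n^{-1/2})$.

In both cases the ratio of the weights tends to one. For $k$ proportional to $n$, neither estimate is uniformly consistent.

## 6 Discussion

The training sample suffices to evaluate and tune class-weighted kNN at a nearly parametric rate in any separable metric space. Our results leave three gaps. First, the optimal exponent of $C$ in Theorem 1 lies between $1/2$ and $2$, and we have not determined it. Second, without unlabeled data, our uniform bound for multiclass false positives is exponential in $C$ and concerns one $k$ at a time. Third, the results are statistical. The estimator of Theorem 1 uses exhaustive search, and we do not know an efficient version.

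## Appendix A. Proof of Theorem 1

### A.1 A Threshold Problem

Most of the work lies in the following statement.

**Proposition 2.** *Let $N(\cdot)$ be the counting measure of $m\ge1$ independent draws from an unknown distribution $P$ on $\mathcal Z$. Let $B(z)\subseteq\mathcal Z$ and $t(z)\in\mathbb Z$ be known and jointly measurable, and put*
$$R=P\{z:N(B(z))\ge t(z)\},\qquad\ell=\log(m+2).$$
*For every even $p\ge2$ there is an estimator such that $(\mathbb E|\widehat R-R|^p)^{1/p}\lesssim p^2\ell^{7/2}/\sqrt m$.*

Put $s=\lfloor m/3\rfloor$ and $d=\lceil A_0p\ell\rceil$, where $A_0$ is a large absolute constant. The proposition is trivial if $s<4d$, so we assume $s\ge4d$. We take three disjoint folds of size $s$ from the sample: a *test fold* $Z_1,\dots,Z_s$, a *distance fold* $W_1,\dots,W_s$, and a *reference fold*.

We may assume $0\le t\le m+1$. Let $G$ be the subgroup of $\mathbb R/2\pi\mathbb Z$ of order $K=2m+2$. Discrete Fourier inversion gives
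$$\mathbf 1\{S\ge0\}=\sum_{\omega\in G}b_\omega e^{\mathrm i\omega S}\quad(-m-1\le S\le m),\qquad\sum_\omega|b_\omega|\lesssim\ell.$$
Hence $R=\sum_\omega b_\omega\chi_\omega$, where
$$\chi_\omega=\int e^{\mathrm i\omega(N(B(z))-t(z))}\,dP(z).$$
It suffices to estimate each $\chi_\omega$ with $L^p$ error $\lesssim p^2\ell^{5/2}/\sqrt s$.

Fix $\omega$, and let $x_z=\omega\mathbf 1_{B(z)}$, a function from $\mathcal Z$ to $G$. Then
$$\chi_\omega=\int w_0(z)\exp\Big(\mathrm i\sum_{j\le s}x_z(Z_j)\Big)dP(z),$$
where $w_0$ is known, has modulus one, and does not depend on the test fold.

### A.2 The Estimator

For $a\in G$, let $|a|_\circ=|e^{\mathrm ia}-1|$. For $h:\mathcal Z\to G$, define
$$\|h\|^2=s\int|h|_\circ^2\,dP,\qquad\|h\|_W^2=\sum_{i\le s}|h(W_i)|_\circ^2.$$
Both satisfy the triangle inequality. For a list $\Gamma$ of points, let $\operatorname{span}\Gamma$ consist of the functions
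$$\gamma+\sum_{l\le p}\sigma_lx_{y_l},\qquad\gamma\in G,\quad\sigma_l\in\{0,\pm1\},\quad y_l\in\Gamma.$$
If $|\Gamma|\le s$, there are at most $K(2s+1)^p$ such functions.

Let $D_*$ be the largest power of two with $dD_*\le s$. For each $D=1,2,4,\dots,D_*$, take $d$ disjoint *blocks* of size $D$ from the reference fold. A point $z$ *matches* a block $\Gamma$ if $\|x_z-\lambda\|_W\le2\sqrt d$ for some $\lambda\in\operatorname{span}\Gamma$. Let $\lambda_{z,\Gamma}$ be the first such $\lambda$ in a fixed enumeration. The *level* of $z$ is the smallest $D$ for which $z$ matches at least half of the blocks of size $D$.

Let $\alpha(z)$ be the average of $\exp(\mathrm i\lambda_{z,\Gamma}(z))$ over the matching blocks at the level of $z$. If $z$ has no level, let $\alpha(z)=1$. The estimator is
$$\widehat\chi_\omega=\frac1s\sum_{i\le s}w_0(Z_i)\,\alpha(Z_i)\exp\Big(\mathrm i\sum_{j\ne i}x_{Z_i}(Z_j)\Big),\qquad\widehat R=\operatorname{Re}\sum_\omega b_\omega\widehat\chi_\omega.$$

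For the analysis, say that $z$ is *close* to $\Gamma$ if $\|x_z-\lambda\|\le\sqrt d$ for some $\lambda\in\operatorname{span}\Gamma$. Let $\theta_D(z)$ be the probability that $z$ is close to a list of $D$ independent draws from $P$. It is nondecreasing in $D$. Call $z$ *regular* if the following two conditions hold.

1. For every block $\Gamma$ and every $h=x_z-\lambda$ with $\lambda\in\operatorname{span}\Gamma$, the bound $\|h\|\le\sqrt d$ implies $\|h\|_W\le2\sqrt d$, and the bound $\|h\|_W\le2\sqrt d$ implies $\|h\|\le4\sqrt d$.
2. For every block size $D$ with $\theta_D(z)\ge3/4$, the point $z$ is close to at least half of the blocks of size $D$.

By the Chernoff and Hoeffding bounds, each single requirement fails with probability at most $e^{-d/A}$. For large $A_0$, a union bound shows that each fixed $z$ is irregular with probability at most $s^{-p}$.

For a regular point, closeness implies matching. Thus a regular point of level $D\ge2$ has $\theta_{D/2}(z)<3/4$, and a regular point with no level has $\theta_{D_*}(z)<3/4$.

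### A.3 Auxiliary Lemmas

**Lemma 1.** *Let $c_i\ge0$. The sum of $c_{i_1}\cdots c_{i_j}$ over all sequences in which no index occurs exactly once is at most $(A\sqrt j\,\|c\|_2)^j$.*

*Proof.* Let $\xi_i$ be independent, equal to $2$ with probability $1/3$ and to $-1$ otherwise. Their means are zero, and all their higher moments exceed one. So the sum is at most $\mathbb E(\sum_ic_i\xi_i)^j$, and Hoeffding's inequality gives the bound. ∎

Define
$$\kappa(h)=\Big|\int e^{\mathrm ih}dP\Big|^{2\lfloor s/4\rfloor}.$$
We have $1-|\int e^{\mathrm ih}dP|=\frac12\min_{\gamma\in\mathbb R}\int|e^{\mathrm ih}-e^{\mathrm i\gamma}|^2dP$. Rounding $\gamma$ to $G$ changes $\|h-\gamma\|$ by at most $\pi\sqrt s/K\le1$. Therefore
$$\min_{\gamma\in G}\|h-\gamma\|>\sqrt d\quad\Longrightarrow\quad\kappa(h)\le e^{-d/32}\le s^{-2p}.\tag{1}$$

The next lemma is a version of Rudin's inequality. It gains a factor $D^{-1/2}$ for each point of high level. For real functions, $\|\cdot\|_2$ is the norm of $L^2(P)$.

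**Lemma 2.** *Let $r\le p$ and $D\le s$. Let $w_1,\dots,w_r\ge0$ be supported on $\{\theta_D<3/4\}$; no support condition is needed if $D=1$. For every $h_0:\mathcal Z\to G$ and all signs $\sigma_l$,*
$$\int\kappa\Big(h_0+\sum_{l\le r}\sigma_lx_{z_l}\Big)\prod_{l\le r}w_l(z_l)\,dP(z_l)\le\prod_{l\le r}A\sqrt{p/D}\,\|w_l\|_2.$$

*Proof.* We can write $\kappa(h)=\mathbb Ee^{\mathrm iT(h)}$, where $T(h)$ is the sum of $h$ over $\lfloor s/4\rfloor$ draws from $P$ minus its sum over as many further draws. The map $T$ is additive. Put $\zeta(z)=e^{\mathrm iT(x_z)}$. By Hölder's inequality, it suffices to show that $\int w\zeta\,dP$ has $L^p$ norm at most $A\sqrt{p/D}\,\|w\|_2$ for each admissible $w$. This is clear if $D=1$.

Otherwise, draw $y_1,\dots,y_D$ from $P$, and keep $y_i$ if it is not close to the other $D-1$ points. Let $\vartheta(z)$ be the probability of keeping $y_i$ given $y_i=z$. On the support of $w$ we have $\vartheta\ge1/4$. Put $c_i=w(y_i)\mathbf 1\{y_i\text{ kept}\}/\vartheta(y_i)$, with $c_i=0$ off this support. Then
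$$\int w\zeta\,dP=\mathbb E_y\,\frac1D\sum_ic_i\zeta(y_i),\qquad\mathbb E_y\|c\|_2\le2\sqrt D\,\|w\|_2.$$

Fix $y$, and expand $\mathbb E|\sum_ic_i\zeta(y_i)|^p$. Each term is $c_{i_1}\cdots c_{i_p}$ times $\kappa$ of a signed sum of the functions $x_{y_{i_l}}$. If a kept index occurs exactly once, then (1) applies. Such terms total at most $s^{-2p}\|c\|_1^p\le\|c\|_2^p$. Lemma 1 bounds the others by $(A\sqrt p\,\|c\|_2)^p$. Minkowski's inequality over $y$ completes the proof. ∎

The last lemma limits the opposing loss to a factor $D^{1/2}$. It is an analogue, for finite groups, of the fact that leverage scores sum to the dimension.

**Lemma 3.** *Let $H$ be a finite group of measurable functions $\mathcal Z\to G$ with $|H|\ge2$. For $\tau>0$, let*
$$\beta(z)=\max\{|v(z)|_\circ:v\in H,\ \|v\|\le\tau\}.$$
*Then $\|\beta\|_2^2\lesssim\tau^2\ell\log|H|/s$.*

*Proof.* Fix $b>0$, and suppose that $\nu=P(\beta\ge b)$ is positive. Draw $J=\lfloor s\nu b^2/(40\tau^2)\rfloor$ independent points $y_j$ from $P(\,\cdot\mid\beta\ge b)$. For each, choose $v_j\in H$, depending only on $y_j$, with $\|v_j\|\le\tau$ and $|v_j(y_j)|_\circ\ge b$. Let $\epsilon_j$ be independent fair bits, and put $v=\sum_j\epsilon_jv_j\in H$.

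Represent the values of each $v_j$ in $(-\pi,\pi]$. Modulo $2\pi$,
$$v(y_i)-\frac12\sum_{j\ne i}v_j(y_i)=\epsilon_iv_i(y_i)+\sum_{j\ne i}\Big(\epsilon_j-\frac12\Big)v_j(y_i).$$
The last sum has second moment at most $J\tau^2/(s\nu)$. So its absolute value is below $b/2$ with probability at least $0.9$. Each $\epsilon_i$ can therefore be recovered from $(v,y)$ with error probability at most $0.1$. Independence of the bits and Fano's inequality give
$$\log|H|\ge I(\epsilon;v\mid y)\ge\sum_iI(\epsilon_i;v\mid y)\ge J/3.$$
Thus $P(\beta\ge b)\lesssim\tau^2\log|H|/(sb^2)$. The nonzero values of $\beta$ lie in $[4/K,2]$, so summing over dyadic $b$ proves the lemma. ∎

### A.4 The Moment Bound

Condition on everything except the test fold. For a complex function $w$ and a function $a:\mathcal Z\to G$, put
$$\Delta_i=w(Z_i)\exp\Big(\mathrm ia(Z_i)+\mathrm i\sum_{j\ne i}x_{Z_i}(Z_j)\Big)-\int w(z)\exp\Big(\mathrm i\sum_{j\le s}x_z(Z_j)\Big)dP(z).$$

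**Lemma 4.** *Let $|w|\le2$, with $w$ supported on a set $\mathcal A$ of regular points. Assume one of the following.*

*(i) All points of $\mathcal A$ have level $D$ and match one block $\Gamma$ of size $D$, and $a(z)=\lambda_{z,\Gamma}(z)$.*

*(ii) No point of $\mathcal A$ has a level, and $a=0$.*

*Then $s^{-1}\sum_i\Delta_i$ has $L^p$ norm $\lesssim p^2\ell^{3/2}/\sqrt s$.*

*Proof.* **Expanding the moment.** The moment $\mathbb E|\sum_i\Delta_i|^p$ is a sum, over sequences $(i_1,\dots,i_p)$, of expected products of $p$ factors. Put $\sigma_l=-1$ if factor $l$ is conjugated, and $\sigma_l=1$ otherwise. Fix a sequence, let $I$ be the set of positions whose index occurs exactly once, and let $r=|I|$.

Each factor is a sample term minus an integral term. Let $z_l$ be the point at which factor $l$ is evaluated, which is $Z_{i_l}$ or an integration variable. For the positions outside $I$, fix the choice of term and the points $z_l$. Also fix the sample points with repeated indices. For $l\in I$, the points $z_l$ are independent with law $P$ under either choice. Define
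$$h=\sum_{l\le p}\sigma_lx_{z_l},\qquad\mu=\int e^{\mathrm ih}dP,\qquad u_l=\exp\Big(\mathrm i\sigma_la(z_l)+\mathrm i\sum_{j\ne l}\sigma_jx_{z_j}(z_l)\Big).$$

Given all the $z_l$, the expectation factors over the sample points:

- An index absent from the sequence contributes $\mu$.
- A repeated index contributes a number of modulus one that does not depend on the choices made in $I$.
- The index $i_l$, for $l\in I$, contributes $u_l$ if the sample term is chosen, and $\mu$ otherwise.

Summing over the choices in $I$, with their signs, gives $\prod_{l\in I}(u_l-\mu)$. At least $s-p\ge2\lfloor s/4\rfloor$ indices are absent. The term of the sequence is therefore at most $4^p$ times the supremum, over fixed points $z_l\in\mathcal A$ with $l\notin I$, of
$$Q=\int_{\mathcal A^I}\kappa(h)\prod_{l\in I}|u_l-\mu|\,dP(z_l).$$
We claim that
$$Q\le\varepsilon^r+2^ps^{-2p},\qquad\varepsilon=Ap^2\ell^{3/2}/\sqrt s.\tag{2}$$
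In case (ii), this follows from $|u_l-\mu|\le2$ and Lemma 2, since $p/D_*\le2pd/s$. We turn to case (i).

**Bounding one factor.** By (1), the region where $\|h-\gamma\|>\sqrt d$ for all $\gamma\in G$ contributes at most $2^ps^{-2p}$. Elsewhere, choose $\gamma\in G$ with $\|h-\gamma\|\le\sqrt d$. Then $|\mu-e^{\mathrm i\gamma}|\le\sqrt{d/s}$.

Write $\lambda_z=\lambda_{z,\Gamma}$, $e(z,z')=|x_z(z')-\lambda_z(z')|_\circ$, and $\eta=4\sqrt{d/s}$. Regularity gives
$$\int e(z,z')^2\,dP(z')\le\eta^2\qquad(z\in\mathcal A).\tag{3}$$
Let $H$ be the group generated by the constants and by $\{x_y:y\in\Gamma\}$, so that $|H|\le K^{D+1}$. The function $v=\sum_l\sigma_l\lambda_{z_l}-\gamma$ belongs to $H$, and $\|v\|\le\sqrt d+4p\sqrt d\le5p\sqrt d$. Take $\beta$ from Lemma 3 with $\tau=5p\sqrt d$.

Because $a(z_l)=\lambda_{z_l}(z_l)$, the argument of $u_le^{-\mathrm i\gamma}$ is
$$v(z_l)+\sum_{j\ne l}\sigma_j(x_{z_j}-\lambda_{z_j})(z_l).$$
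No residual is evaluated at its own point, which is the purpose of our choice of $a$. It follows that
$$|u_l-\mu|\le\beta(z_l)+\eta+\sum_{j\ne l}e(z_j,z_l).\tag{4}$$

**Integrating the product.** Insert (4), extend the integral to all of $\mathcal A^I$, and expand. Each $l\in I$ chooses $\beta$, or $\eta$, or a *parent* $j\ne l$. Fix these choices, and let $I_\beta$ be the set of positions that choose $\beta$.

First integrate over the positions in $I_\beta$. Apply Lemma 2 with $\max(1,D/2)$ in place of $D$ and with the weights
$$w_j(z)=\mathbf 1_{\mathcal A}(z)\,\beta(z)\prod_{l\text{ a child of }j}e(z,z_l).$$
No child lies in $I_\beta$, so the weights have the required product form. This removes $\kappa$ and leaves a factor $A\sqrt{p/D}\,\|w_j\|_2$ for each $j\in I_\beta$.

Next, repeatedly integrate out a position of $I\setminus I_\beta$ that has no remaining child and is not a child of $I_\beta$. By (3), each such step costs at most $\eta$. Every position has at most one parent, so what remains consists of disjoint cycles and of childless children of $I_\beta$.

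A cycle of length $j\ge2$ gives the trace of the $j$th power of the kernel $e$ on $\mathcal A^2$. Its Hilbert–Schmidt norm is at most $\eta$, so the trace is at most $\eta^j$. If $j\in I_\beta$ has $b$ children, then the Cauchy–Schwarz inequality and (3) bound the integral of $\|w_j\|_2$ over those children by $\|\beta\|_2\eta^b$.

Each position has $p$ choices other than $\beta$. The sum over all choices is therefore at most
$$\big(A\sqrt{p/D}\,\|\beta\|_2+p\eta\big)^r.$$
Lemma 3 gives $\|\beta\|_2\lesssim p\ell\sqrt{dD/s}$. The level $D$ cancels, and (2) follows.

**Summing over sequences.** By Lemma 1, at most $\binom prs^r(A\sqrt{ps})^{p-r}$ sequences have $|I|=r$. Hence
$$\mathbb E\Big|\frac1s\sum_i\Delta_i\Big|^p\le4^p\big(\varepsilon+A\sqrt{p/s}\big)^p+8^ps^{-2p}.\qquad∎$$

*Proof of Proposition 2.* Split $\widehat\chi_\omega-\chi_\omega$ according to the type of the evaluation point.

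The contribution of irregular points is at most their true mass plus their empirical mass in the test fold. Both masses lie in $[0,1]$ and have mean at most $s^{-p}$. This contribution thus has $L^p$ norm at most $2/s$.

Regular points without a level are covered by Lemma 4(ii). The contribution of regular points of level $D$ is an average, over the $d$ blocks, of expressions covered by Lemma 4(i). For a given block, the weight at a matching point is $w_0$ times $d$ divided by its number of matching blocks, and so has modulus at most two.

There are $O(\ell)$ levels. Minkowski's inequality gives the required bound $Ap^2\ell^{5/2}/\sqrt s$. ∎

### A.5 Completing the Proof

We may assume $C\le n$, since the theorem is otherwise trivial. Fix $k$, $q$, and $c$. Condition on the labels and on all marked examples outside class $c$. The remaining $n_c$ examples are independent, with the law $P$ of $(X,U)$ given $Y=c$.

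For $z=(x,u)$ and $1\le v\le k$, let $B_v(z)$ be the set of points that precede the $(k-v+1)$st example outside class $c$ in the order of $x$. If there is no such example, let $B_v(z)=\mathcal Z$. Almost surely,
$$V_c(x)\ge v\iff N(B_v(z))\ge v.$$

If $V_c(x)=v$, the other votes are those of the nearest $k-v$ examples outside class $c$. Increasing $v$ adds a vote for $c$ and removes a competing vote. So there is a known $t(z)\in[k]$ such that $c$ wins exactly when $V_c(x)\ge t(z)$. Thus $\mathrm{rec}_c(k,q)$ is the quantity $R$ of Proposition 2, with $B(z)=B_{t(z)}(z)$.

For a given $k$, the rule depends on $q$ only through the signs of the linear forms $vq_b-v'q_{b'}$, where $b,b'\in[C]$ and $0\le v,v'\le n$. Any $J$ linear forms on $\mathbb R^C$ have at most $(2J+1)^C$ sign patterns. Hence there are at most $n^{AC}$ distinct pairs of a rule and a class.

Let $p$ be the smallest even integer exceeding $AC\log n+\log(2/\delta)$. Markov's inequality at $e$ times the $L^p$ bound, followed by a union bound, proves the statement for recall with probability at least $1-\delta/2$.

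Finally, put $\widehat{\mathrm{TP}}_c=(n_c/n)\widehat{\mathrm{rec}}_c$, which is zero if $n_c=0$. Its error is at most $(n_c/n)|\widehat{\mathrm{rec}}_c-\mathrm{rec}_c|+|n_c/n-p_c|$. Hoeffding's inequality controls the last term for all $c$ with probability at least $1-\delta/2$. ∎

## Appendix B. Proof of Theorem 2

In this appendix, $\ell=\log n$. We condition on the labels, fix a class $c$, and let $P$ be as in Appendix A.5.

**Proposition 3.** *Let $n_c\ge1$. There is an estimator of $\int\phi(V(x))\,dP$, linear in $\phi$, whose mean squared error is $\lesssim\ell^6/n_c$ for every map $\phi$ from vote vectors to the unit ball of a Euclidean space.*

### B.1 A Decomposition

We may assume $n_c\ge12$. Form three folds of size $s=\lfloor n_c/3\rfloor$ within class $c$, as before. All examples outside the test fold, of any class, form the *background*. A *ball* about $z=(x,u)$ is an initial segment of the order of $x$.

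For $0\le v\le k$, let $B_v(z)$ now be the ball preceding the $(k-v+1)$st background example, or $\mathcal Z$ if there is none. Put $B_{k+1}(z)=\emptyset$ and
$$S_v(z)=\#\{i\le s:Z_i\in B_v(z)\}-v.$$
This sequence is strictly decreasing in $v$. Exactly $v$ test points are among the $k$ neighbors when $S_v\ge0>S_{v+1}$. In that case the background determines the value $\phi_{z,v}$ of $\phi(V(x))$. We set $\phi_{z,v}=0$ if $v$ cannot occur. Then
$$\phi(V(x))=\sum_{v=0}^k\phi_{z,v}\big(\mathbf 1\{S_v\ge0\}-\mathbf 1\{S_{v+1}\ge0\}\big).\tag{5}$$

Apply a smooth dyadic partition of unity to the Fourier transform $(1-e^{-\mathrm i\omega})^{-1}$ of the step function. This writes the step as a sum of $O(\ell)$ real functions $\psi$, one for each dyadic $\Omega\in[n^{-2},1]$, plus a remainder with increments $O(n^{-2})$. The remainder contributes $O(1/n)$ to (5), and we estimate its contribution by zero.

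Each $\psi$ has Fourier support in $\Omega\le|\omega|\le\min(4\Omega,\pi)$ and satisfies $\|\hat\psi\|_1\lesssim1$. Integration by parts bounds its forward differences:
$$|\nabla^j\psi(S)|\lesssim\Omega^j(1+\Omega|S|)^{-2},\qquad j=1,2.\tag{6}$$
Fix $\Omega$, and put $g_{z,v}=\psi(S_v)-\psi(S_{v+1})$. It suffices to estimate $\int\sum_v\phi_{z,v}g_{z,v}\,dP$ with root mean squared error $\lesssim\ell^2/\sqrt s$.

### B.2 The Estimator

Let $r=A_1\ell/\Omega^2$, where $A_1$ is a large absolute constant. With $W(\cdot)$ the counting measure of the distance fold, define the pseudometric
$$\hat d(E,E')=\min\{W(E\triangle E'),\ s-W(E\triangle E')\}.$$
For each reference point and each $0\le j\le s$, take the smallest ball about it that contains $j$ distance points. These are the at most $n^2$ *reference sets*.

We group them by ball growing. Around an unprocessed set, grow a $\hat d$-ball among the unprocessed sets in steps of $3r$, until one more step would less than double its size. Make this ball a cluster, and postpone the next shell to a later pass. Each pass clusters at least half of the remaining sets, and its clusters receive one color. There are $O(\ell)$ colors, each cluster has radius $O(r\ell)$, and distinct clusters of one color are more than $3r$ apart.

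Assign the term $(z,v)$ to the cluster of the first reference set within distance $r$ of $B_v(z)$. If there is none, call the term *isolated*. Let $E$ be the center of a cluster, replaced by $\emptyset$ if $\hat d(E,\emptyset)\le r$. For each term of the cluster, choose $E_{z,v}\in\{E,E^c\}$ with
$$W(B_v(z)\triangle E_{z,v})\lesssim r\ell.$$
For isolated terms, let $E_{z,v}=\emptyset$.

To *mask* $Z_i$ in the term $(z,v)$ is to count it in both $S_v$ and $S_{v+1}$ if $Z_i\in E_{z,v}$, and in neither otherwise. Let $\mathcal G$ be a cluster or the collection of isolated terms, and put
$$H_{\mathcal G}(z)=\sum_{v:(z,v)\in\mathcal G}\phi_{z,v}g_{z,v}.$$
Superscripts denote masked points. The estimator is $\sum_{\mathcal G}s^{-1}\sum_iH^{(i)}_{\mathcal G}(Z_i)$. Its error is $\sum_{\mathcal G}\mathcal E_{\mathcal G}$, where
$$\mathcal E_{\mathcal G}=\frac1s\sum_iH_{\mathcal G}^{(i)}(Z_i)-\int H_{\mathcal G}\,dP.$$

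### B.3 Proof of Proposition 3

**An envelope.** Let $S'_v$ be $S_v$ computed from $Z_3,\dots,Z_s$ only, and put
$$w_{z,v}=\sum_{j=S'_{v+1}-2}^{S'_v+2}\Omega(1+\Omega|j|)^{-2}.$$
These ranges have bounded overlap, so $\sum_vw_{z,v}\lesssim1$. By (6), $|g_{z,v}|\lesssim w_{z,v}$, whether or not $Z_1$ and $Z_2$ are masked. In particular, $\sum_{\mathcal G}\|H_{\mathcal G}(z)\|\lesssim1$, also with up to two masks.

**Regularity.** Call a pair $(z,z')$ regular if every Boolean combination $F$ of two balls centered in $\{z,z'\}$ satisfies
$$sP(F)\le2W(F)+A\ell.\tag{7}$$
We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class with shattering coefficient $\mathcal S$, it gives $sP(F)\le2W(F)+A\log(4\mathcal S(2s)/\delta)$ for all members, with probability at least $1-\delta$. Our class has $\mathcal S(2s)\lesssim n^2$.

Call $z$ regular if it forms a regular pair with every reference point and if each of its isolated terms satisfies
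$$P\{z':\text{some ball about }z'\text{ is within }\hat d\text{-distance }r\text{ of }B_v(z)\}\le A\ell/s.\tag{8}$$
Given the distance fold, the set in (8) is one of at most $s+1$ sets, and for an isolated term it contains no reference point. Thus each fixed point or pair is irregular with probability at most $n^{-20}$.

By Markov's inequality, outside backgrounds of probability $O(n^{-10})$, the irregular points and the irregular pairs have mass at most $n^{-10}$. By the envelope, the exceptional backgrounds and the irregular points add $O(n^{-10})$ to the mean squared error. We therefore fix a nonexceptional background and set $H_{\mathcal G}(z)=0$ for irregular $z$.

**Distant terms.** Let $B,B'$ be sets, let $\nu=P(B\triangle B')$, and let $\omega,\omega'$ lie in the Fourier support of $\psi$. A point of $B\triangle B'$ and a point outside it differ in exactly one of the two memberships. Hence
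$$\Big|\int e^{\mathrm i\omega\mathbf 1_B+\mathrm i\omega'\mathbf 1_{B'}}dP\Big|^2\le1-\Omega^2\nu(1-\nu)/A.$$

Suppose that $(z,z')$ is regular and $\hat d(B_v(z),B_{v'}(z'))>r$. Consecutive balls differ by at most one distance point. So (7) gives $s\min(\nu,1-\nu)\ge r/4$ for all four pairs of balls in the product $g_{z,v}g_{z',v'}$. Fourier inversion and integration over $Z_3,\dots,Z_s$ then give, with or without masks on $Z_1$ and $Z_2$,
$$\big|\mathbb E[g_{z,v}g_{z',v'}\mid Z_1,Z_2]\big|\lesssim e^{-\Omega^2r/A}\le n^{-10}.\tag{9}$$

Now expand a squared error over pairs of test indices $(i,j)$. The pairs with $i=j$ contribute $O(1/s)$ by the envelope. For $i\ne j$, (9) applies to terms in different clusters of one color. There are at most $(n+1)^2$ pairs $(v,v')$, and irregular pairs $(z,z')$ contribute $O(n^{-10})$. For the clusters of one color, it follows that
$$\mathbb E\Big\|\sum_{\mathcal G}\mathcal E_{\mathcal G}\Big\|^2\le\sum_{\mathcal G}\mathbb E\|\mathcal E_{\mathcal G}\|^2+O(1/s).\tag{10}$$
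For the isolated terms, (9) again removes the distant pairs. The other pairs contribute $O(\ell/s)$, by (8) and the envelope. The isolated terms thus have mean squared error $O(\ell/s)$.

**Stability within clusters.** Consider the effect of masking $Z_2$ on a clustered term. If $Z_2\in B_v\setminus B_{v+1}$, the term $g_{z,v}$ changes by $O(w_{z,v})$. By (7), this event has probability $O(\ell/s)$. Otherwise, a change requires $Z_2\in B_v\triangle E_{z,v}$, which has probability $O(r\ell/s)$. In that case $S_v$ and $S_{v+1}$ move together, and (6) bounds the change by $O(\Omega w_{z,v})$.

The envelope is independent of $Z_2$. The Cauchy–Schwarz inequality therefore gives, for each $z$ and each value of $Z_1$,
$$\sum_{\mathcal G}\mathbb E\big\|H_{\mathcal G}(z)-H_{\mathcal G}^{(2)}(z)\big\|^2\lesssim\frac{\ell+\Omega^2r\ell}{s}\lesssim\frac{\ell^2}{s},\tag{11}$$
where the sum is over clusters. The same bound holds when $Z_1$ is also masked.

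**The error of one cluster.** Fix a cluster with center $E$, and drop the subscript $\mathcal G$. Let $\sigma_i=\mathbf 1_E(Z_i)$. For $\sigma\in\{0,1\}$, let $\nu_\sigma$, $s_\sigma$, and $P_\sigma$ be the mass, the number of test points, and the conditional law of $\{\mathbf 1_E=\sigma\}$. If $E=\emptyset$, there is only one such stratum. Then
$$\mathcal E=\frac1s\sum_i\xi_i+\frac1s\sum_i\int(H^{(i)}-H)\,dP_{\sigma_i}+\sum_\sigma\Big(\frac{s_\sigma}s-\nu_\sigma\Big)\int H\,dP_\sigma,\tag{12}$$
where $\xi_i=H^{(i)}(Z_i)-\int H^{(i)}dP_{\sigma_i}$.

Define $\xi_i^j$ in the same way with $Z_j$ also masked. Given all the $\sigma_i$, the test points are independent. Both $\xi_i$ and $\xi_i^j$ have mean zero over $Z_i$, and $\xi_i^j$ does not depend on $Z_j$. Hence, for $i\ne j$,
$$\mathbb E\langle\xi_i,\xi_j\rangle=\mathbb E\langle\xi_i-\xi_i^j,\ \xi_j-\xi_j^i\rangle\le\mathbb E\big\|H^{(1)}(Z_1)-H^{(1,2)}(Z_1)\big\|^2.$$
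By (11) and the envelope, the mean squares of the first terms in (12) sum over the clusters to $O(\ell^2/s)$.

If $E\ne\emptyset$, then (7) gives $s\nu_\sigma\ge r/4$. Except with probability $O(n^{-10})$, Chernoff bounds then give $s_\sigma\le2s\nu_\sigma$ and $(s_\sigma/s-\nu_\sigma)^2\lesssim\ell\nu_\sigma/s$. On this event, apply the Cauchy–Schwarz inequality within each stratum. The squared norms of the second and third terms in (12) are at most constant multiples of
$$\frac1s\sum_i\int\|H^{(i)}-H\|^2dP\qquad\text{and}\qquad\frac\ell s\int\|H\|^2dP.$$
Off this event, both terms are bounded, and there are at most $n^2$ clusters. So (11) and the envelope give $\sum_{\mathcal G}\mathbb E\|\mathcal E_{\mathcal G}\|^2\lesssim\ell^2/s$.

By (10), each color has root mean squared error $O(\ell/\sqrt s)$. Summing over $O(\ell)$ colors and $O(\ell)$ values of $\Omega$ proves the proposition. ∎

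### B.4 Completing the Proof

Multiply the estimator of Proposition 3 by $n_c/n$. The result estimates $p_c\int\phi(V(x))\,dP$ with mean squared error $\lesssim p_c\ell^6/n$. The sum of these errors over the classes is $\lesssim\ell^6/n$. Taking $\phi$ to be the indicator vector of the predicted class defines $\widehat M$ and proves the first bound.

For the second bound, let $h=1+\lceil\log_2(k(k+1))\rceil\le4\log_2(k+1)$. Class $b$ wins exactly when $V_b\ge1$ and each ratio $V_{b'}/V_b$, $b'\ne b$, lies in an initial segment, determined by $q$, of the at most $k(k+1)$ possible ratios. Number these ratios in increasing order. The event that $b$ wins is then a disjoint union of at most $h^{C-1}$ dyadic boxes, and each vector of ratios lies in at most $h^{C-1}$ dyadic boxes.

Let $\Phi$ have one coordinate for each class $b$ and each dyadic box, indicating that $V_b\ge1$ and that the ratios lie in that box. Then $\|\Phi\|^2\le Ch^{C-1}$. By linearity and the Cauchy–Schwarz inequality, for every $q$, the squared error of a row of $\widehat M(k,q)$ is at most $h^{C-1}$ times the squared error of the estimate for $\Phi$. The latter does not depend on $q$. Applying Proposition 3 to $\Phi/\sqrt{Ch^{C-1}}$ and summing over the rows gives the bound $ACh^{2C-2}\ell^6/n$. ∎

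## Appendix C. Proof of Proposition 1

Let $X$ be uniform on $J=C-1$ points. At point $j$, let the label be $1$ with probability $\eta_j\in\{\frac12-\epsilon,\frac12+\epsilon\}$ and $j+1$ otherwise, where $\epsilon=\frac18\sqrt{J/n}$. With probability at least $1-1/n$, each point is sampled at least $k$ times and its $k$ neighbors include both of its labels.

For $S\subseteq[J]$, define $q^S$ by $q_1=1$, $q_{j+1}=1/(2k)$ for $j\in S$, and $q_{j+1}=2k$ otherwise. On the event above,
$$\mathrm{TP}_1(k,q^S)=\frac1J\sum_{j\in S}\eta_j.$$
Given an estimator with uniform error $\Delta$, choose $\hat\eta$ in the same hypercube to minimize the largest discrepancy between these sums and their estimates. On the same event, $\|\hat\eta-\eta\|_1/J\le4\Delta$.

The sample distributions at adjacent vertices of the hypercube have Kullback–Leibler divergence at most $(64/3)\epsilon^2n/J=1/3$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, under such a bound, every estimator has expected Hamming error at least a constant multiple of $J$ at some vertex. At that vertex, $\mathbb E\|\hat\eta-\eta\|_1/J\gtrsim\epsilon$. The exceptional event contributes at most $2\epsilon/n$ to this expectation, and so $\mathbb E\Delta\gtrsim\epsilon$. ∎
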